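# Hard, Easy and Intermediate Problems in Valued Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether every finite language of soft constraints over a finite domain is either tractable or NP-hard. The answer depends on how costs are combined. We prove a dichotomy, with a decidable criterion, for valuation structures stacked from lexicographically ordered rational vectors, with or without upper bounds. These include fuzzy, weighted, bounded and leximin (or multiset) valuations. The language need not be able to assign values to variables. We then show that, if P ≠ NP, there is no dichotomy for valuation structures in general. Two priority levels, an upper bound and one polynomial-time computable irrational weight give an NP-intermediate language of four functions on four values.

## 1 Introduction

Frisch et al. [2003] gave a linear time propagator for the multiset ordering constraint, and proposed it as the bounding step in the search for leximin solutions of fuzzy problems. This leaves open when the search itself can be done in polynomial time. Leximin is one of the valuation structures of Schiex et al. [1995], and the same question can be asked of each of them.

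Two general answers are known. When rational costs are added, every finite language is tractable or NP-hard [Kolmogorov et al., 2017; Bulatov, 2017; Zhuk, 2020]. Horčík et al. [2017] obtain a dichotomy from the classical one for locally finite structures, in which finitely many costs have only finitely many combinations. Multiset valuations belong to neither class.

We prove two results. The first is a dichotomy for all finite languages over *stacks of rational slices*, defined below (Theorem 2). It contains the dichotomy for rational weights, and covers leximin with or without a bound. The second is that, unless P = NP, rationality cannot be dropped (Theorem 3). The framework of Schiex et al. therefore contains problems that are neither hard nor easy, even with a fixed finite language and domain, and with polynomial time arithmetic.

## 2 Formal Background

A *valuation structure* is a totally ordered set with least element $\bot$ and greatest element $\top$, with a commutative, associative and monotone operation $\oplus$ whose identity is $\bot$. A *language* $\Gamma$ is a finite set of functions from powers of a finite domain $D$ into the structure. An *instance* is a set of variables and a list of constraints. Each constraint $c$ applies some $f_c\in\Gamma$ to a tuple of variables, its *scope*. Variables and constraints may be repeated.

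The problem VCSP($\Gamma$) is to find an assignment whose combined valuation is least. The decision version asks if some assignment meets a given threshold. NP-hardness is with respect to polynomial time Turing reductions.

A *slice* is one of the following:

- the non-negative elements of a totally ordered abelian group, under addition;
- an interval $[0,u]$ in such a group, under $a\oplus b=\min(a+b,u)$.

The second kind is *bounded*. A slice is *rational* if its group is a subgroup of $\mathbb Q^h$, ordered lexicographically. A *stack* is built from an ordered family of slices. We identify their zeros, place the non-zero elements of each slice above all earlier slices, and combine elements of different slices by taking the maximum. If there is no greatest element, we put the slice $\{0,1\}$ on top. The decomposition into slices comes from the study of fair valuation structures by Cooper and Schiex [2004].

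Most of our work concerns *lexicographic languages*. These are finite sets of partial functions into $\mathbb Z^h$, combined by addition and compared lexicographically. An assignment is *feasible* if every constraint is defined on it. Its cost is $F=(F_1,\dots,F_h)$. Constraints in these instances may carry positive rational multiplicities, written in binary.

We write $X_0(I)$ for the feasible assignments of $I$. For $\ell\ge1$, $X_\ell(I)$ is the set of minimisers of $F_\ell$ in $X_{\ell-1}(I)$, and $opt_\ell(I)$ is the minimum. The projection of $X_\ell(I)$ on the scope of $c$ is $P^\ell_c$. Given a set of tuples $A_c$ for each $c$, an assignment *respects* $A$ if it gives every $c$ a tuple in $A_c$.

A *local distribution* $\mu$ gives each constraint $c$ a rational probability distribution $\mu_c$ on its permitted tuples. The marginal at any position must depend only on the variable $v$ in that position, and is written $\mu_v$. The expected cost is $F(\mu)$.

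Let $p$ be the least prime greater than $|D|$. An operation $g:D^p\to D$ is *cyclic* if it is invariant under rotation of its arguments, and *idempotent* if $g(a,\dots,a)=a$. It acts on tuples coordinatewise. A *cyclic fractional polymorphism* of a rational-valued partial function $f$ is a probability distribution on cyclic operations preserving the domain of $f$ such that, on this domain,
$$\mathbb E_g\, f(g(x^1,\dots,x^p))\le \tfrac1p\textstyle\sum_i f(x^i).$$

We use three published results.

**Fact 1** [Bulatov et al., 2005; Barto and Kozik, 2012; Bulatov, 2017; Zhuk, 2020]. *Let $\Delta$ be a finite set of relations on a domain with fewer than $p$ values. If no cyclic $p$-ary operation preserves $\Delta$, then CSP($\Delta$) is NP-complete. If an idempotent one does, then CSP($\Delta$) is in P, even when variables may be assigned values.*

**Fact 2** [Kolmogorov et al., 2017, Theorem 22]. *Let $f$ be a rational-valued partial function with a cyclic fractional polymorphism, and let $\mu$ be a local distribution for a feasible instance of $\{f\}$. Suppose that, for each $v$, every value in the support of $\mu_v$ is taken by $v$ in some feasible assignment. Then the cost of $\mu$ is at least the optimum.*

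**Fact 3** [Ginsburg and Spanier, 1966]. *A subset of $\mathbb N^k$ definable in Presburger arithmetic is a finite union of sets $w_0+\mathbb N\pi_1+\dots+\mathbb N\pi_s$, which can be computed from the definition.*

## 3 Motivating applications

### 3.1 Fuzzy constraints

A stack of two-element slices combines degrees of violation by taking their maximum. This is the usual fuzzy CSP. Leximin instead collects the degrees in a multiset. Multisets are ordered as their occurrence vectors are ordered lexicographically [Frisch et al., 2003, Lemma 2]. A finite leximin language therefore takes its values in a rational slice.

Its complexity need not be that of any fixed weighting. Take Boolean variables, a unary constraint that is badly violated by 0, and a binary constraint that is mildly violated by $(1,1)$. The leximin optimum sets a variable to 1 just when it has a unary constraint. With any two fixed positive weights, repeating constraints lets us encode maximum independent set.

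### 3.2 Upper bounds

A modeller may declare all costs from some $u$ upwards to be equally unacceptable. For leximin, this amounts to a multiset ordering constraint against a fixed multiset, and gives a bounded slice. Serious violations can then occur only a constant number of times, while mild ones may remain unlimited. This combination is what later produces an intermediate problem.

## 4 An algorithm for lexicographic costs

Throughout this section $\Gamma$ is a lexicographic language.

### 4.1 Background

A *symmetry* of an instance is a permutation $\sigma$ of its variables that leaves feasibility and cost unchanged. We say that $\Gamma$ has *symmetric optima* if, for every feasible instance and every symmetry with $\sigma^p=\mathrm{id}$, some optimal assignment satisfies $x\circ\sigma=x$.

**Lemma 1.** *If $\Gamma$ does not have symmetric optima, then VCSP($\Gamma$) is NP-hard.*

**Proof:** Let $I$ and $\sigma$ be a counterexample, and let $R=X_h(I)$. If a cyclic $g$ preserved $R$, then for $x\in R$ the assignment $g(x,x\circ\sigma,\dots,x\circ\sigma^{p-1})$ would be optimal and invariant. So CSP($\{R\}$) is NP-complete by Fact 1. Given an instance of it with $t$ constraints, replace each constraint by a copy of $I$. The instance is satisfiable iff the result has an assignment costing $t$ times the optimum of $I$. QED.

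From now on, assume that $\Gamma$ has symmetric optima. For $1\le\ell\le h$, fix a minimal set $D_\ell\subseteq D$ such that, for every feasible $I$, some member of $X_\ell(I)$ takes all its values in $D_\ell$. The next lemma adapts the indicator construction [Jeavons et al., 1996] and the use of cores for weighted languages [Kozik and Ochremiak, 2015].

**Lemma 2.** *Let $G$ be a feasible instance and $1\le \ell\le h$.*

*(a) The restriction of $F_\ell$ to $X_{\ell-1}(G)$ has a cyclic fractional polymorphism.*

*(b) The members of $X_{\ell-1}(G)$ with values in $D_\ell$ are preserved by an idempotent cyclic $p$-ary operation on $D_\ell$.*

**Proof:** (a) Put $X=X_{\ell-1}(G)$, and let $w$ be a positive integer weighting of $X^p$ that is invariant under rotation. Build an instance $H$ with variable set $D^p$. For each $\bar x=(x^1,\dots,x^p)\in X^p$, it has $w(\bar x)$ copies of $G$, with the variable $v$ placed at $(x^1_v,\dots,x^p_v)$.

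An assignment of $H$ is a $p$-ary operation. A projection puts every copy in $X$, so $X_{\ell-1}(H)$ consists exactly of the operations preserving $X$. Rotation is a symmetry of $H$. Hence some cyclic $g$ preserving $X$ is at least as good as the first projection:
$$\sum_{\bar x}w(\bar x)F_\ell(g(\bar x))\le\sum_{\bar x}w(\bar x)\,\tfrac1p\sum_iF_\ell(x^i).$$
Both sides are unchanged if $w$ is averaged over rotations, and there are finitely many $g$. So such a $g$ exists for every non-negative real weighting. The minimax theorem gives the distribution.

(b) By minimality, for each $a\in D_\ell$ there is a feasible instance in which every $D_\ell$-valued member of $X_\ell$ uses $a$. Take the disjoint union of these instances, choose a $D_\ell$-valued member of its $X_\ell$, and identify variables that have equal values. This gives an instance $\Phi$ with variable set $D_\ell$. The identity lies in $X_\ell(\Phi)$, and every $D_\ell$-valued member of $X_\ell(\Phi)$ is a permutation.

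Let $X$ be the set in the statement. Build $H$ as in (a), with variable set $D_\ell^p$ and unit weights, and add $N$ copies of $\Phi$ on the constant tuples. Projections show that $X_{\ell-1}(H)$ consists of the assignments that put every part in its own $X_{\ell-1}$. They also show that, for large $N$, every member of $X_\ell(H)$ restricts to a member of $X_\ell(\Phi)$.

Some member of $X_\ell(H)$ is cyclic. Merging each rotation orbit into one variable therefore leaves $opt_1,\dots,opt_\ell$ unchanged. Applying the definition of $D_\ell$ to the merged instance gives a cyclic $g\in X_\ell(H)$ with values in $D_\ell$. It preserves $X$, and $e(a)=g(a,\dots,a)$ is a permutation preserving $X$. Then $e^{-1}\circ g$ is the required operation. QED.

Part (a) concerns the total cost of an instance. The individual constraints need not have such a polymorphism, so Fact 2 does not apply to them. We get round this with covers, whose connection with local distributions is known from graphical models [Vontobel, 2013].

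A *cover* of $I$ is an instance $G$ whose variables and constraints each lie over one of $I$, subject to three conditions:

1. A constraint over $c$ has the function $f_c$, and its $i$th variable lies over the $i$th variable of $c$.
2. The multiplicities over $c$ sum to the multiplicity of $c$.
3. If we draw a constraint over $c$ in proportion to multiplicity, the distribution of its $i$th variable depends only on the variable of $I$ beneath it.

An assignment of $I$ *lifts* to an assignment of $G$ of the same cost. A feasible assignment $z$ of $G$ induces a local distribution $\mu^z$ for $I$ of the same cost. A constraint over $c$ inherits any set of tuples attached to $c$.

**Lemma 3.** *Let $I$ be feasible and $1\le\ell\le h$.*

*(a) Every local distribution $\mu$ supported on $P^{\ell-1}$ has $F_\ell(\mu)\ge opt_\ell(I)$.*

*(b) Equality holds if $\mu$ is supported on $P^\ell$.*

*(c) An assignment lies in $X_\ell(I)$ iff it respects $P^\ell$.*

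**Proof:** We use induction on $\ell$. Note that (c) also holds for $\ell=0$.

(a) Let $m$ be a common denominator for $\mu$. Define a cover $G_0$ as follows. Its variables are the pairs $(v,a)$, where $a\in D^m$ has empirical distribution $\mu_v$. For each $c$ and each list $\tau$ of $m$ tuples with empirical distribution $\mu_c$, it has a constraint over $c$. The $i$th variable of this constraint is labelled by the $i$th column of $\tau$. Constraints over the same $c$ have equal multiplicities. Condition 3 holds because permuting the $m$ positions acts transitively on the variables over each $v$.

Let $f$ be the function $F_\ell$ of $G_0$, restricted to the assignments respecting $P^{\ell-1}$. We show that $f$ has a cyclic fractional polymorphism.

For each constraint of $G_0$, lying over $c$ say, attach a fresh copy of $I$ by identifying the scope of $c$ with the scope of that constraint. Scale these copies by a rational $\varepsilon>0$, and call the result $G_\varepsilon$. We claim that, for $j<\ell$, the set $X_j(G_\varepsilon)$ consists of the assignments that put every copy in $X_j(I)$. This is clear for $j=0$. If every copy is in $X_{j-1}(I)$, then the part on $G_0$ respects $P^{j-1}$, so its $F_j$ is at least $opt_j(I)$ by (a) at level $j$. If every copy is in $X_j(I)$, equality holds by (b). Lifts show that the latter case occurs, which proves the claim.

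It follows that $X_{\ell-1}(G_\varepsilon)$ is independent of $\varepsilon$, and projects onto the domain of $f$. Lemma 2(a) gives a cyclic fractional polymorphism for each $\varepsilon$. Any limit point of these as $\varepsilon\to0$ is one for $f$.

Now take the instance with the variables of $I$ and the single constraint $f$, whose argument $(v,a)$ is filled by $v$. By (c) at level $\ell-1$, its feasible set is $X_{\ell-1}(I)$, and its optimum is $opt_\ell(I)$. Consider the uniform distribution on the $m$ tuples $z^i(v,a)=a_i$. These lie in the domain of $f$, the marginal at $(v,a)$ is $\mu_v$, and the cost is $F_\ell(\mu)$. Every value in the support of $\mu_v$ occurs at $v$ in $X_{\ell-1}(I)$. Fact 2 gives (a).

(b) The uniform distribution on $X_\ell(I)$ induces a local distribution $\nu$ whose support is exactly $P^\ell$, with $F_\ell(\nu)=opt_\ell(I)$. For small rational $\eta>0$ we can write $\nu=\eta\mu+(1-\eta)\mu'$, where $\mu'$ is also a local distribution on $P^\ell$. Apply (a) to $\mu$ and $\mu'$.

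(c) An assignment respecting $P^\ell$ is feasible, and attains $opt_j(I)$ for every $j\le\ell$ by (b). The converse is immediate. QED.

### 4.2 A worked example

Lemma 3 suggests computing $P^0$, solving a linear program, computing $P^1$, and so on. However, these projections can be intractable.

Let $D=\{0,1\}$ and $h=2$. The function $f$ gives $0000$ the cost $(0,0)$, gives $1100$, $1010$ and $1001$ the cost $(1,0)$, and forbids all other tuples. The unary function $g$ has $g(0)=(0,1)$ and $g(1)=(0,0)$. An optimal assignment gives 0 to every variable in the scope of some $f$, and 1 to the rest. Both values are needed. Yet if all the $f$ constraints share their first variable, deciding whether it can feasibly take the value 1 is one-in-three satisfiability.

Here $D_1=\{0\}$ and $D_2=\{0,1\}$. The value 1 must be carried through the first level without asking whether it has support. The algorithm therefore keeps two sets of tuples at each level. One describes $X_\ell$ over the whole domain but may contain unsupported tuples. The other is an exact projection, but only over $D_{\ell+1}$.

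### 4.3 Algorithm details

Append a zero coordinate to all costs, so that $X_{h-1}=X_h$. Fix a feasible $I$. For $0\le\ell<h$, let $R^\ell_c$ be the projection on $c$ of the $D_{\ell+1}$-valued members of $X_\ell(I)$. These sets are non-empty.

We shall construct sets $T^0\supseteq T^1\supseteq\cdots$, where $T^0_c$ is the set of all tuples permitted by $f_c$. For a cover $G$, let $Y_j(G)$ be the set of assignments respecting $T^j$. Call $G$ *$\ell$-faithful* if, for all $j<\ell$, every $D_{j+1}$-valued member of $Y_j(G)$ respects $R^j$. This does not depend on multiplicities.

Given sets of tuples $A_c$, an *$r$-family over $A$* is a collection of sets $U_c\subseteq A_c^r$ that is exactly the support of some local distribution. Here a list of $r$ tuples is read as one tuple over $D^r$. Such a distribution defines a cover $G_U$. Its variables are pairs $(v,a)$ with $a\in D^r$, and it has a constraint $(c,\tau)$ for each $\tau\in U_c$, weighted in proportion to its probability. We call $U$ faithful when $G_U$ is.

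In the procedures below, $r_0$ is the largest number of tuples permitted by a function of $\Gamma$.

**Procedure Support($I,\ell$)**

- **A1.** If $\ell=0$, go to B1. Otherwise call Support($I,\ell-1$) to obtain $T^j$ and $R^j$ for $j<\ell$.
- **A2.** $U:=$ Largest($T^{\ell-1},1$).
- **A3.** Minimise $F_\ell$ over the local distributions supported within $U$. Let $T^\ell$ consist of the tuples used by some minimiser.
- **B1.** Let $A$ consist of the $D_{\ell+1}$-valued tuples in $T^\ell$. Set $U:=$ Largest($A,r_0$).
- **B2.** For each $c$, choose a list in $U_c$ whose set of entries is maximal under inclusion. Call this set $Q_c$.
- **C1.** Solve the CSP with relations $Q_c$, trying each tuple on each scope. Return the supported tuples as $R^\ell$, together with a solution.

**Procedure Largest($A,r$)**

- **D1.** $U_c:=A_c^r$ for every $c$.
- **D2.** Delete every list that has probability zero in all local distributions supported within $U$.
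- **D3.** For $j=0,\dots,\ell-1$ in turn, call Support($G_U,j$). If the projection returned for some $(c,\tau)$ is not contained in $R^j_c$, delete $\tau$ from $U_c$ and go to D2.
- **D4.** Return $U$.

### 4.4 Theoretical properties

**Lemma 4.** *For $0\le\ell<h$, every $\ell$-faithful cover $G$ of $I$ has $X_\ell(G)=Y_\ell(G)$. Moreover, Support($I,\ell$) returns $R^\ell$ and a member of $X_\ell(I)$ in polynomial time.*

**Proof:** We use induction on $\ell$, for all feasible instances at once. The hypothesis implies that $I$ is an $\ell$-faithful cover of itself.

*Procedure Largest.* Consider maps between covers that send constraints to constraints and commute with the maps to $I$. If every constraint of a cover lies in the image of some $\ell$-faithful cover under such a map, then it too is $\ell$-faithful. This is seen by pulling assignments back. In particular, a union of $\ell$-faithful $r$-families is an $\ell$-faithful $r$-family. If some assignment of $I$ respects $A$, then repeating it $r$ times gives a family whose cover is a copy of $I$. In that case there is a largest $\ell$-faithful $r$-family $U^*$ over $A$.

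Line D2 deletes nothing from $U^*$, and leaves a family. When D3 reaches $j$, the cover $G_U$ is $j$-faithful, so $X_j(G_U)=Y_j(G_U)$ by induction. The call therefore tests exactly the $j$th condition for faithfulness. A list in $U^*$ passes this test, since assignments of $G_U$ restrict to $G_{U^*}$. Hence Largest returns $U^*$.

*Lines A1–A3.* The first assertion is trivial for $\ell=0$. Let $\ell\ge1$, and let $G$ be $\ell$-faithful, so that $X_{\ell-1}(G)=Y_{\ell-1}(G)$. Some member of $X_\ell(G)$ is $D_\ell$-valued. By faithfulness it respects $R^{\ell-1}\subseteq P^{\ell-1}$. Lemma 3(a) gives $opt_\ell(G)\ge opt_\ell(I)$, and lifts give equality.

Apply this to the cover defined by a local distribution $\mu$ whose support is the whole of the family $U$ in A2. The assignment $(v,a)\mapsto a$ lies in $Y_{\ell-1}$ and induces $\mu$. Hence $F_\ell(\mu)\ge opt_\ell(I)$. By continuity, the minimum in A3 is at least $opt_\ell(I)$.

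Now let $G$ be any $\ell$-faithful cover, and let $z\in Y_{\ell-1}(G)$. The cover defined by $\mu^z$ is an image of $G$, so $\mu^z$ is supported within $U$. Taking $G=I$ shows that the minimum in A3 equals $opt_\ell(I)$. A face of a polytope defined by equations and non-negativity is determined by the coordinates that vanish on it. So $\mu^z$ is a minimiser iff it is supported on $T^\ell$. That is, $z\in X_\ell(G)$ iff $z\in Y_\ell(G)$.

*Lines B1–C1.* Let $U$ be the family in B1, and let $X$ be the set of $D_{\ell+1}$-valued members of $X_\ell(G_U)=Y_\ell(G_U)$. Let $\tau$ be the list chosen for $c$. We claim that the projection of $X$ on $(c,\tau)$ is exactly $Q_c$.

The assignments $(v,a)\mapsto a_i$ lie in $X$, so the projection contains $Q_c$. Suppose some $z\in X$ gives $(c,\tau)$ a tuple $t\notin Q_c$. Then $|Q_c|<r_0$, so some position $s$ of $\tau$ holds a repeated entry. In every variable $(v,a)$ of $G_U$, replace $a_s$ by $z(v,a)$. The image of $G_U$ is the cover of an $\ell$-faithful $r_0$-family over $A$, which must be contained in $U$. This family has a list whose entries are $Q_c\cup\{t\}$, contradicting maximality.

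The set $X$ contains the lifts of the $D_{\ell+1}$-valued members of $X_\ell(I)$. Thus $R^\ell_c\subseteq Q_c\subseteq A_c$, and the solutions of the CSP in C1 are precisely these members. By Lemma 2(b), one idempotent cyclic operation on $D_{\ell+1}$ preserves $X$, and hence every $Q_c$. There are only finitely many possible sets of relations $Q_c$, so C1 takes polynomial time by Fact 1.

*Running time.* Each $G_U$ has at most a constant times as many constraints as $I$. Linear programming supplies multiplicities of polynomial length. Each call makes polynomially many calls at lower levels, and the number of levels is fixed. QED.

**Theorem 1.** *If a lexicographic language $\Gamma$ has symmetric optima, then VCSP($\Gamma$) is solvable in polynomial time. Otherwise it is NP-hard. It is decidable which condition holds.*

**Proof:** Hardness is Lemma 1. For tractability, run Support($I,h-1$) under its polynomial time bound. If it does not return a feasible assignment, then $I$ is infeasible.

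Suppose that $I,\sigma$ is a counterexample to symmetric optima, and that $x$ is optimal. Send each variable $v$ to $(x_v,x_{\sigma v},\dots,x_{\sigma^{p-1}v})$. The image is an instance on $D^p$ with the same optimum, and is a counterexample for rotation. The existence of such an instance is a Presburger sentence about finitely many integer multiplicities. QED.

## 5 Bounded slices and stacks

Consider a finite set $\Gamma$ of partial functions into a bounded rational slice $[0,u]$. After scaling, $u$ and all costs lie in $\mathbb Z^h$. We continue to write $F$ for the untruncated sum. The *bounded problem* is to find a feasible assignment minimising $\min(F,u)$, or to report that none is feasible. We show that it is equivalent to finitely many lexicographic problems.

### 5.1 Patterns and derived languages

A *pattern* is an instance whose variables are the elements of $D$, and for which the identity is feasible. It is given by a vector counting the occurrences of each function on each permitted tuple. A feasible assignment $x$ of $I$ has a pattern, obtained by replacing each variable $v$ by $x_v$.

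Let $\mathcal O$ be the set of patterns for which the identity minimises $F$ and costs less than $u$. This set is Presburger-definable. By Fact 3, we can compute a finite set $\mathcal B\subseteq\mathcal O$ of *bases* such that every member of $\mathcal O$ can be written as $B+w$, where
$$B\in\mathcal B\quad\text{and}\quad B+Nw\in\mathcal O\ \text{ for all }N\in\mathbb N. \tag{1}$$

Fix a base $B$. Let $E$ be the set of feasible assignments $z:D\to D$ of $B$ with $F_B(z)<u$. For $z\in E$, let $\lambda(z)$ be the first coordinate in which $F_B(z)$ differs from $u$.

A *rooted instance* is an instance $G$ whose variables include $D$. Let $y$ be a feasible assignment of $G$, and let $z$ be its restriction to $D$. Call $y$ *admissible* if $z\in E$ and the cost of every constraint of $G$ vanishes in its first $\lambda(z)$ coordinates. Define
$$K(y)=\big(F_{G,1}(y),\,F_{B,1}(z),\,\dots,\,F_{G,h}(y),\,F_{B,h}(z)\big).$$

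Let $C$ bound the absolute values of the coordinates of $u$ and of every $F_B(z)$, and put $N=2C+1$. All costs are integral and lexicographically non-negative. Two observations follow.

- An assignment is admissible iff it is feasible for $B+NG$ and costs less than $u$ there.
- The cost in $B+NG$ orders admissible assignments exactly as $K$ does.

We encode this in a lexicographic language $\Gamma_B$ with domain $E\times D$ and $2h$ levels. Each of its functions is defined only on tuples whose first components all equal one $z$, and has $F_B(z)$ in its even coordinates. The functions are:

- for each $f\in\Gamma$, a function whose odd coordinates are given by $f$ on the second components, defined when the first $\lambda(z)$ coordinates of this cost vanish;
- for each $a\in D$, a unary function $root_a$, defined on the values $(z,z(a))$;
- a binary function $link$, with no further restriction.

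The last two kinds have zero odd coordinates.

A connected instance of $\Gamma_B$ uses a single $z$. Identifying each variable that carries $root_a$ with $a$ turns it into a rooted instance $G$. (This may identify variables of $B$ with one another.) Feasible assignments correspond to admissible ones. Their cost is $K$, except that the even coordinates are multiplied by a positive number, which does not affect the order. Conversely, every rooted instance can be encoded by adding $root$ and $link$ constraints.

Solving $B+NG$ for each connected component therefore reduces VCSP($\Gamma_B$) to the bounded problem.

### 5.2 Tying variables to the roots

An optimal assignment of $I$ need not stay optimal when most of its constraints are repeated $N$ times. The next lemma shows that a constant number of guesses repairs this.

**Lemma 5.** *Suppose that every $\Gamma_B$ with $B\in\mathcal B$ has symmetric optima. If an instance $I$ has an assignment of cost less than $u$, then an optimal one can be found in polynomial time.*

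**Proof:** Let $x$ be optimal. Its pattern lies in $\mathcal O$, so it can be written as $B+w$ as in (1). Remove from $I$ a collection of constraints with pattern $B$. Add the elements of $D$ as new variables, and call the result $G$. Extend $x$ by the identity on $D$.

To *tie* a variable $v$ is to add the constraint $root_{x_v}$ on it. First tie the variables of the removed constraints. Any admissible $y$ satisfying these ties is then feasible for $I$, with cost $F_B(z)+F_G(y)$. By (1), $x$ is admissible, and no admissible assignment of the form $z\circ x$ has a smaller $K$ than $x$.

Suppose that $x$ does not minimise $K$ under the present ties. Let $y$ be a minimiser, and consider the first coordinate in which $K(y)$ and $K(x)$ differ. It cannot be some $F_{B,j}$, since $y$ would then beat $x$ in $I$. So it is some $F_{G,j}$. The optimality of $x$ in $I$ gives
$$1\le F_{G,j}(x)-F_{G,j}(y)\le 2C. \tag{2}$$

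Let $X$ be the set $X_{2j-1}$ of the present instance of $\Gamma_B$. For each $z\in E$, the assignment $v\mapsto(z,z(x_v))$ is not in $X$, as it would otherwise have a smaller $K$ than $x$. By Lemma 3(c), there is a constraint $c_z$ on which it agrees with no member of $X$. Tie all the variables of all the $c_z$.

An assignment that uses $z$ and satisfies the new ties agrees with $v\mapsto(z,z(x_v))$ on $c_z$. So no member of $X$ survives, while $x$ does. Either the gap in (2) shrinks, or the first difference moves to a later level.

After at most $2Ch$ rounds, $x$ minimises $K$. Every minimiser then has the same $F_B$ and $F_G$ as $x$, and so is optimal for $I$.

The number of removed constraints and the number of ties are bounded in terms of $\Gamma$ and $u$. We can therefore try every choice of base, removed constraints and ties. We solve each resulting instance by Theorem 1, and return the assignment that is best for $I$. QED.

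**Theorem 2.** *Let $\Gamma$ be a finite language over a stack of rational slices. Then VCSP($\Gamma$) is solvable in polynomial time or is NP-hard. From $\Gamma$ and the slices it uses, one can decide which of the two proofs applies.*

**Proof:** For each slice $i$ used by $\Gamma$, define a language $\Gamma_i$ of partial functions into that slice. It forbids valuations in higher slices, and replaces those in lower slices by zero.

An optimal assignment for $\Gamma$ is optimal for $\Gamma_i$, unless it is forbidden, in which case the instance of $\Gamma_i$ is infeasible. Conversely, take the least $i$ for which the instance is feasible. An optimal assignment for $\Gamma_i$ is then optimal for $\Gamma$. It is therefore enough to classify each $\Gamma_i$.

For an unbounded slice, Theorem 1 applies after scaling. For a bounded slice, consider the derived languages $(\Gamma_i)_B$, together with the language obtained from $\Gamma_i$ by setting every defined cost to zero. Each of these lexicographic problems reduces to the bounded problem. If one of them lacks symmetric optima, the bounded problem is NP-hard. Otherwise Theorem 1 finds a feasible assignment when there is one, and Lemma 5 finds an optimal assignment whenever the optimum is less than $u$.

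All these languages can be computed, and Theorem 1 decides which of them have symmetric optima. QED.

## 6 An intermediate problem

The proof of Lemma 5 needs the decomposition (1), and needs the gap in (2) to fall in whole steps. With an irrational weight the gaps can be arbitrarily small. We now show that the conclusion itself fails.

### 6.1 The language

Take the bounded slice of the lexicographically ordered group $\mathbb Z\times\mathbb R$ with $\top=u=(2,0)$. We write a real number $r$ for $(0,r)$. Let $D=\{\mathit{on},\mathit{off}\}\times\{0,1\}$, and put
$$\varphi(\mathit{on},0)=\varphi(\mathit{off},0)=2,\qquad \varphi(\mathit{on},1)=1,\qquad\varphi(\mathit{off},1)=0.$$
For $0<\alpha<1$, the language $\Gamma_\alpha$ has four functions:

- $plus(x)=\alpha\varphi(x)$;
- $minus(x)=2-\varphi(x)$;
- $switch(x)$, which is $(1,0)$ if $x$ is on and $(1,1)$ if $x$ is off;
- $edge(x,y)$, which is $\top$ if one argument is on and the other off, or if both are $(\mathit{on},1)$, and is zero otherwise.

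A variable $v$ with $a$ plus constraints and $b$ minus constraints pays $2b+w_v\varphi$, where its *weight* is $w_v=a\alpha-b$.

If an instance has two or more switches, every assignment has valuation $\top$. Otherwise an optimal assignment satisfies all the edges, so each component of the edge graph is wholly on or wholly off. The *default* assignment gives $v$ the value $(\mathit{off},1)$ if $w_v>0$, and $(\mathit{off},0)$ otherwise. It satisfies the edges and minimises every payment. It is thus optimal on each component without a switch.

Turning on the component with the switch saves 1. Variables with $w_v\le0$ can take $(\mathit{on},0)$ at no extra cost. A variable with $w_v>0$ pays an extra $w_v$ if it takes $(\mathit{on},1)$, and $2w_v$ otherwise. The variables taking $(\mathit{on},1)$ must be independent. Let $t$ be the total positive weight in the component, and let $t^*$ be the largest weight of an independent set. The least extra cost is
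$$2t-t^*\ \ge\ t. \tag{3}$$
So we have an independent set problem to solve only when $t<1$. Its size is limited by how small a positive weight can be.

### 6.2 The weight

Let $q_j=2^{3^j}$. For an infinite set $J$ of positive integers, put
$$\alpha=1-\sum_{j\in J}1/q_j .$$
Given $m\ge1$, let $q=q(m)$ be the largest $q_j\le8m^2$ with $j\in J$, or 1 if there is none. Let $s/q$ be the corresponding truncation of the series. The next denominator $q'$ exceeds $8m^2$ and is at least $q^3$, so $q'>4mq$. Hence $\alpha=s/q-\varepsilon$, where $0<\varepsilon<1/(2mq)$. This gives the following rule.

> **Sign rule.** For integers $a,b$ with $|a|\le m$, the sign of $a\alpha-b$ is that of $as-bq$, or that of $-a$ if $as=bq$.

It also shows that every positive weight in an instance with $m$ constraints exceeds $1/(2q(m))$.

**Lemma 6.** *Given access to $J$, an optimal assignment for an instance with $m$ constraints can be found in time $2^{2q(m)}$ times a polynomial.*

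**Proof:** Only the case of exactly one switch needs work. If its component has at least $2q(m)$ variables of positive weight, then $t>1$, and the default is optimal by (3). Otherwise try every independent set of these variables, and compare with the default. All comparisons use the sign rule. QED.

Call this algorithm $\mathcal A_J$. It can also be run for a finite $J$, using the sign rule formally. It then takes polynomial time, since $q(m)$ is bounded.

**Lemma 7.** *For $j\in J$, maximum independent set on graphs with $n\le q_j/2$ vertices reduces to VCSP($\Gamma_\alpha$) in time polynomial in $q_j$.*

**Proof:** Truncate the series at $j$, so that $\alpha=s/q_j-\varepsilon$ with $s$ odd and $0<\varepsilon<2/q_j^3$. Choose $0<a<q_j$ and $0\le b<q_j$ with $as=bq_j+1$. Then $w=a\alpha-b=1/q_j-a\varepsilon$ lies strictly between 0 and $1/(2n)$.

Give every vertex $a$ plus and $b$ minus constraints, and post an edge constraint for every edge. Add one variable that carries a switch and is joined to all the vertices. If the independence number is $k$, the extra cost in (3) is $w(2n-k)<1$. So the optimum turns the component on, and $k$ can be found by threshold queries. QED.

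**Theorem 3.** *If P ≠ NP, there is a polynomial-time computable $\alpha$ with the following properties. Valuations arising from $\Gamma_\alpha$ can be combined and compared in polynomial time. The decision version of VCSP($\Gamma_\alpha$) is in NP but not in P. Neither it nor the problem of finding an optimal assignment is NP-hard.*

**Proof:** We represent a valuation $(k,a\alpha-b)$ by the integers $k,a,b$ in binary. We build $J$ by the delayed diagonalisation of Ladner [1975]. Enumerate the polynomially clocked machines $M_e$ and oracle machines $M'_e$, and list the following requirements alternately.

- $S_e$: the machine $M_e$ errs on some input of the decision version.
- $S'_e$: the machine $M'_e$ with oracle $\mathcal A_J$ errs on some instance of SAT.

By the sign rule, any proposed witness to a requirement can be checked by a finite computation that consults finitely many membership questions about $J$.

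At step $j$, put $j$ in $J$ iff the current requirement is of the form $S_e$. Then run the first $j$ steps of an exhaustive search for a witness to the current requirement, stopping if it asks about a number greater than $j$. If a witness is found, move to the next requirement. Membership of $j$ in $J$ is decidable in time polynomial in $j$.

Suppose that $S_e$ stays current for ever. Then $J$ is cofinite. As $q_{j+1}=q_j^3$, Lemma 7 applies to every graph with some $q_j=O(n^3)$, and so the decision version is NP-hard. No witness exists, so $M_e$ decides it, and P = NP.

Suppose that $S'_e$ stays current for ever. Then $J$ is finite, and $\mathcal A_J$ takes polynomial time. No witness exists, so $M'_e$ decides SAT with this oracle, and again P = NP.

Every requirement is therefore met, and $J$ is infinite. The sign rule needs only those $j$ for which $3^j$ is at most linear in the length of the coefficients. So comparisons take polynomial time, the decision version is in NP, and $\alpha$ is polynomial-time computable.

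The requirements $S_e$ put the decision version outside P. By Lemma 6, $\mathcal A_J$ returns optimal assignments, and these also answer threshold queries. The requirements $S'_e$ thus show that neither version is NP-hard. QED.

## 7 Alternative approaches

### 7.1 Arithmetic encoding

A leximin instance can be turned into a weighted one by giving each degree of violation a power of the instance size as its weight [Schiex et al., 1995]. Frisch et al. [2003] discuss the corresponding arithmetic constraint. The weights depend on the instance, so this does not produce a finite weighted language. The example in Section 3.1 shows that classifying the weighted language instead can give the wrong answer.

### 7.2 Adding constants

The classification of weighted languages first passes to a core, and then adds constraints that assign values to variables [Kozik and Ochremiak, 2015; Kolmogorov et al., 2017]. That step is not available here. The language in Section 4.2 is tractable and needs both its values, but becomes NP-hard once variables can be assigned. Likewise, a constraint forcing a component to be on would make $\Gamma_\alpha$ NP-hard for every $\alpha$, since the weights would no longer need to be small.

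### 7.3 Infinite languages and domains

Bodirsky and Grohe [2008] obtain intermediate constraint satisfaction problems by allowing infinite domains or infinite languages. In Theorem 3 both are finite, and the diagonalisation is confined to a single weight.

## 8 Conclusions

We have classified all finite soft constraint languages over stacks of rational slices, including leximin with or without a bound. We have also shown that, unless P = NP, one irrational weight in a bounded slice is enough to destroy the dichotomy.

Theorem 2 does not cover irrational weights in unbounded slices, which arise from multiplying probabilities, or structures that are not stacks. Its polynomials have degrees that depend on the language, and we make no claim that the algorithm is practical. We do not know whether an intermediate language exists over a structure whose order on occurrence vectors is definable in Presburger arithmetic.
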